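\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Characterizing Divergences with a Transformed Bregman Cross Term}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bregman divergence consists of three integrals, of which only the cross term involves both densities. Ray, Pal, Kar and Basu showed that taking logarithms of the three integrals gives a divergence only when the generator is a power. We show that the cross term alone forces this conclusion, and that any nonlinear transformation has the same effect. Under Lebesgue measure we determine all divergences of the form $F(f)-\varphi(\int U(f)g)+G(g)$, where $F,G$ are arbitrary functionals and $U,\varphi$ are arbitrary functions. No continuity, monotonicity or invariance is assumed. Apart from an explicit freedom concerning the set where $f$ vanishes, the only solutions are the ordinary Bregman divergences and the functional density power divergences. We also solve the original logarithmic problem for every $\sigma$-finite measure that admits more than one density. Powers remain the only generators unless the measure consists of two atoms of equal mass, in which case an infinite-dimensional family of further solutions appears.
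\end{abstract}

\section{Introduction}\label{sec1}

Many statistical procedures fit a model density $f$ by minimizing its divergence from the true density $g$. This is especially convenient when the two densities interact only through an integral $\int U(f)g$, since that integral can be estimated by a sample mean without smoothing. The Bregman divergences have this property, and among them is the density power divergence (DPD) of \cite{BHHJ}. So does the logarithmic density power divergence (LDPD) of \cite{JHHB}, also studied in \cite{FE}, which results from taking the logarithm of each of the three integrals in the DPD. It is natural to ask how many divergences of this kind there are.

Ray, Pal, Kar and Basu gave two partial answers, both for Lebesgue measure. In \cite{R21} they fixed the logarithm and varied the generator of the Bregman divergence. Among twice differentiable, strictly convex generators, they found that only powers produce a divergence. In \cite{R23} they fixed a power generator and varied the transformation $\varphi$ applied to the three integrals. A divergence results exactly when $\varphi(e^x)$ is convex and strictly increasing, and it is called a functional density power divergence (FDPD). The bridge divergences of \cite{KMB} are examples.

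Other characterizations impose other structure. Jana and Basu \cite{JB} treat divergences given by a single integral. Kanamori and Fujisawa \cite{KF} consider smooth functions of $\int U(f)g$ and one further integral $\int V(f)$, and show that affine invariance forces $U$ to be a power or a logarithm. Their outer function need not be additive, so their result neither contains ours nor follows from it. Kobayashi \cite{K25} identifies the affine invariant FDPDs, and also derives the power form of $U$ for scores with a prescribed H\"older-type structure, under the assumptions of \cite{KF}.

In this paper we vary the generator and the transformation together, and we allow the two terms that involve a single density to be arbitrary functionals. The main result, Proposition~\ref{main}, lists all the divergences that can arise. Both the power generator of \cite{R21} and the convexity condition of \cite{R23} follow from it, and the form of the two outer terms, which those papers assume, becomes a conclusion. We then leave Lebesgue measure. Proposition~\ref{general} determines exactly for which measures the theorem of \cite{R21} holds, and Proposition~\ref{four} gives a version of the main result that covers discrete models.

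The proof in \cite{R21} evaluates the divergence at $f=g$, which gives no information about $U$ when the outer terms are unknown. We eliminate these terms by summing the divergence around cycles of densities. This is the cyclical monotonicity device of Rockafellar \cite{Rock} and Rochet \cite{Rochet}. The resulting inequalities turn out to be locally translation invariant, which allows us to smooth $\varphi$ and dispense with regularity assumptions.

\section{Bregman Divergences and Their Transforms}\label{sec2}

\subsection{Usual and Logarithmic Bregman Divergences}

All integrals are taken with respect to a $\sigma$-finite measure $\mu$, and probability densities that agree almost everywhere are identified. A \textit{divergence} on a class of densities is a function $D(g,f)$ with values in $[0,\infty]$ that vanishes if and only if $g=f$.

Following \cite{R21}, a \textit{standard Bregman function} is a twice differentiable, strictly convex function $B$ on $[0,\infty)$ with $B(0)=B'(0)=0$. It generates the Bregman divergence
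\begin{align}\label{breg}
D_B(g,f)=\int[fB'(f)-B(f)]-\int B'(f)g+\int B(g).
\end{align}
For positive constants $\alpha_0,\alpha_1,\alpha_2$, the logarithmic version is
\begin{align}\label{logbreg}
\tilde D_B(g,f)=\alpha_0\log\int\frac{fB'(f)-B(f)}{\alpha_0}-\alpha_1\log\int\frac{B'(f)g}{\alpha_1}+\alpha_2\log\int\frac{B(g)}{\alpha_2}.
\end{align}
Proposition 2.1 of \cite{R21} states that, for Lebesgue measure on $\mathbb R$, this is a divergence if and only if $B(t)=Kt^{1+\alpha}$ for some $K,\alpha>0$ and
\begin{align}\label{indices}
\alpha_0=\alpha\alpha_2,\qquad \alpha_1=(1+\alpha)\alpha_2.
\end{align}
In that case $\tilde D_B$ is a multiple of the LDPD. Up to a positive factor, the LDPD is the case $\varphi=\log$ of the FDPD
\begin{align}\label{fdpd}
\frac{\alpha}{1+\alpha}\,\varphi\Big(\int f^{1+\alpha}\Big)-\varphi\Big(\int f^\alpha g\Big)+\frac1{1+\alpha}\,\varphi\Big(\int g^{1+\alpha}\Big).
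\end{align}

\subsection{Transformed Cross Terms}

The expressions (\ref{breg}), (\ref{logbreg}) and (\ref{fdpd}) all have the form
\begin{align}\label{form}
D(g,f)=F(f)-\varphi\big(\ip fg\big)+G(g),\qquad \ip fg:=\int U(f)\,g.
\end{align}
We let $F,G$ be any real-valued functionals and $U:[0,\infty)\to\mathbb R$ any function. Write $I$ and $J$ for the convex hulls of $U((0,\infty))$ and $U([0,\infty))$, and let $\varphi:J\to[-\infty,\infty)$ be any function. We abbreviate $C(f):=\ip ff$.

Two operations leave $D$ unchanged. One replaces $U$ by $aU+b$, where $a\ne0$, and $\varphi(c)$ by $\varphi((c-b)/a)$. The other adds constants $k_1$, $k_2$ and $k_1+k_2$ to $F$, $G$ and $\varphi$ respectively. Quadruples $(U,\varphi,F,G)$ related by these operations will be called \textit{equivalent}.

Suppose that $D$ is a divergence, and let $p_0,p_1,\dots,p_n=p_0$ be a cycle of densities. Summing $D(p_{i+1},p_i)-D(p_i,p_i)$ cancels $F$ and $G$, and leaves
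\begin{align}\label{cycle}
\sum_{i=0}^{n-1}\Big[\varphi\big(C(p_i)\big)-\varphi\big(\ip{p_i}{p_{i+1}}\big)\Big]\ge0,
\end{align}
with strict inequality unless all the $p_i$ coincide.

We will use one elementary fact about smoothing. Fix a smooth even probability density $k$ supported in $[-1,1]$. For a real monotone function $\psi$ on an open interval, put $\psi_\eta(z)=\int_{-1}^1\psi(z+\eta y)k(y)\,dy$ whenever $[z-\eta,z+\eta]$ lies in that interval. The functions $\psi_\eta$ are smooth, and they converge pointwise to $[\psi(z-)+\psi(z+)]/2$ as $\eta\downarrow0$. If they are all affine (respectively, convex), then so is the limit. The limit is then continuous, so $\psi$ has no jumps and is itself affine (respectively, convex).

\subsection{Conditions for $D$ Being a Divergence}

In this subsection $\mu$ is Lebesgue measure on $\mathbb R$. A \textit{step density} is a density that is a finite linear combination of indicators of bounded intervals, and its \textit{support} is the set where it is positive. For step densities (\ref{form}) makes sense for every $U$. The central argument needs only pairs with the same support, so that the value $U(0)$ plays no part.

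\begin{proposition}\label{rigid}
Suppose that $D(f,f)=0$ and $D(g,f)>0$ for all distinct step densities $f,g$ with the same support. Then $I$ is open, $\varphi$ is finite on $I$, and the functions $U$ on $(0,\infty)$ and $\varphi$ on $I$ are both strictly increasing or both strictly decreasing. Moreover, either $\varphi$ is affine on $I$, or $U$ has on $(0,\infty)$ one of the forms
\begin{align}\label{boxcox}
U(t)=a+bt^\alpha\quad(\alpha\ne0),\qquad U(t)=a+b\log t.
\end{align}
\end{proposition}

\begin{proof}
Every $c\in I$ equals $C(r)$ for a step density $r$. Indeed, if $c=\sum\lambda_jU(t_j)$ is a convex combination, let $r$ equal $t_j$ on disjoint intervals of lengths $\lambda_j/t_j$. Since $D(r,r)=0$, the value $\varphi(c)$ is finite.

For step densities $p,r$ and $0<\eps<1$, define the step density
\[
(p\oplus_\eps r)(x)=p\Big(\frac x\eps\Big)+r\Big(\frac{x-L}{1-\eps}\Big).
\]
Here $L$ depends only on $\eps$ and the two supports, and is chosen so that the summands have disjoint supports. If $p,q$ have the same support, then so do $p\oplus_\eps r$ and $q\oplus_\eps r$, and
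\[
\ip{p\oplus_\eps r}{q\oplus_\eps r}=\eps\ip pq+(1-\eps)C(r).
\]
Apply (\ref{cycle}) to the densities $p_i\oplus_\eps r$. For every cycle of step densities with a common support, we get
\begin{align}\label{shift}
\sum_{i=0}^{n-1}\Big[\varphi\big(z+\eps C(p_i)\big)-\varphi\big(z+\eps\ip{p_i}{p_{i+1}}\big)\Big]\ge0,
\qquad 0<\eps<1,\quad z\in(1-\eps)I,
\end{align}
again strictly unless all the $p_i$ coincide.

\smallskip
\textit{Step 1: monotonicity.} Fix distinct $s,t>0$ and two disjoint intervals of length $1/(s+t)$. Let $p_0$ take the values $s,t$ on these intervals, and let $p_1$ take the values $t,s$. Then $C(p_0)=C(p_1)=:c_0$ and $\ip{p_0}{p_1}=\ip{p_1}{p_0}=c_0-\delta$, where
\[
\delta=\frac{(s-t)(U(s)-U(t))}{s+t}.
\]
By (\ref{shift}), $\varphi(c)>\varphi(c-\eps\delta)$ whenever $(c-\eps c_0)/(1-\eps)\in I$. In particular $\delta\ne0$, so $I$ has nonempty interior. On a compact subinterval of that interior, the inequality holds for all $c$ and all sufficiently small $\eps$. Dividing the subinterval into short equal parts shows that $\varphi$ is strictly increasing on the interior of $I$ if $\delta>0$, and strictly decreasing if $\delta<0$. Hence the sign of $\delta$ does not depend on $s,t$, and $U$ is strictly monotone in the same direction as $\varphi$. As $U$ has no extreme value on $(0,\infty)$, the interval $I$ is open. Passing to an equivalent quadruple, we take both functions to be increasing.

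\smallskip
\textit{Step 2: an identity on closed polygons.} Assume from now on that $\varphi$ is not affine on $I$. Then $\varphi_\eta''(z)\ne0$ for some $z,\eta$ with $[z-\eta,z+\eta]\subset I$, which we fix. For all small $\eps$ we have $[z-\eta,z+\eta]\subset(1-\eps)I$. For these $\eps$, averaging over translations shows that (\ref{shift}) holds at $z$, for every cycle, with $\varphi_\eta$ in place of $\varphi$.

Let $B$ be a primitive of $U$ on $(0,\infty)$, and put $H(p)=\int_{\{p>0\}}B(p)$. For step densities $p,q$ with the same support, write $p_\tau=p+\tau(q-p)$ and $h(\tau)=\int U(p_\tau)(q-p)$. Then
\begin{align}\label{segment}
\ip{p_\tau}{p_\sigma}=C(p_\tau)+(\sigma-\tau)h(\tau),\qquad \int_0^1h(\tau)\,d\tau=H(q)-H(p).
\end{align}
Because $U$ is monotone, the numbers $\ip{p_\tau}{p_\sigma}$, for $\sigma,\tau\in[0,1]$, lie in a compact subset of $I$. Also, $h(\tau)$ and $C(p_\tau)$ are bounded and have at most countably many discontinuities. For continuous $w$ we may therefore define $\int w(C)\,dH$ along the segment from $p$ to $q$ as the Riemann integral $\int_0^1w(C(p_\tau))h(\tau)\,d\tau$. Reversing the segment changes its sign.

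Take a closed polygon whose vertices are step densities with a common support, and let $\oint$ denote the sum of these integrals over its edges. Divide each edge into $n$ equal parts, and apply the smoothed form of (\ref{shift}) to the resulting cycle. By (\ref{segment}) and Taylor's theorem, the step from $\tau$ to $\tau+1/n$ contributes
\[
-\frac\eps n\,\varphi_\eta'\big(z+\eps C(p_\tau)\big)h(\tau)+O(n^{-2}),
\]
uniformly in $\tau$. Letting $n\to\infty$ gives $\oint\varphi_\eta'(z+\eps C)\,dH\le0$. The reversed polygon gives the opposite inequality. Since $\oint dH=0$ by (\ref{segment}), we obtain
\[
\oint\frac{\varphi_\eta'(z+\eps C)-\varphi_\eta'(z)}{\eps}\,dH=0.
\]
Now let $\eps\downarrow0$ and divide by $\varphi_\eta''(z)$. For every such polygon,
\begin{align}\label{area}
\oint C\,dH=0.
\end{align}

\smallskip
\textit{Step 3: rectangles.} Let $(p,q)$ and $(p',q')$ be two pairs of step densities, each pair having a common support, and write $\oplus$ for $\oplus_{1/2}$. The value of $C$ or $H$ at $p\oplus p'$ is the average of its values at $p$ and $p'$. Apply (\ref{area}) to the polygon with successive vertices $p\oplus p'$, $q\oplus p'$, $q\oplus q'$, $p\oplus q'$. Its first and third edges together contribute $-\frac14[C(q')-C(p')][H(q)-H(p)]$. Its second and fourth edges contribute $\frac14[C(q)-C(p)][H(q')-H(p')]$.

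Fix $p'$ uniform and $q'$ not uniform. Then $H(q')>H(p')$ by strict convexity of $B$. So there is a constant $\rho$ such that
\[
C(q)-C(p)=\rho\,[H(q)-H(p)]
\]
for all step densities $p,q$ with a common support.

Put $R(t)=tU(t)-\rho B(t)$. Given $s,t>0$ and $0<\lambda<1$, let $m=\lambda s+(1-\lambda)t$. Take $p=m$ on $(0,1/m)$, and let $q$ equal $s$ on an initial fraction $\lambda$ of this interval and $t$ on the rest. The last identity becomes $\lambda R(s)+(1-\lambda)R(t)=R(m)$. Thus $R$ is affine, that is,
\begin{align}\label{ode}
tU(t)=\rho B(t)+\kappa_1t+\kappa_2.
\end{align}
The right side is continuous, so $U$ is continuous. Then $B$ is continuously differentiable, and hence so is $U$. Differentiation gives $tU'(t)=(\rho-1)U(t)+\kappa_1$, whose solutions have the forms (\ref{boxcox}).
\end{proof}

We can now state the main result. Let $\mathcal F$ be any convex class of bounded densities that contains all step densities. The existence of $\ip fg$ is understood to be part of the assertion that $D$ is a divergence. It is automatic if $U$ is monotone or if $\mathcal F$ consists of step densities.

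\begin{proposition}\label{main}
The function $D$ in (\ref{form}) is a divergence on $\mathcal F$ if and only if $(U,\varphi,F,G)$ is equivalent to a quadruple with the following properties. The function $U$ is strictly increasing on $[0,\infty)$,
\begin{align}\label{boundary}
U(0+)=0,\qquad \varphi(c)\le\varphi(0+)\quad\text{for } U(0)\le c\le0,
\end{align}
and one of the following holds.
\begin{itemize}
\item[(a)] $\varphi(c)=c$ on $I$ and, with $B(t)=\int_0^tU(s)\,ds$,
\[
F(f)=\int[fU(f)-B(f)],\qquad G(g)=\int B(g).
\]
\item[(b)] $U(t)=t^\alpha$ on $(0,\infty)$ for some $\alpha>0$, the function $x\mapsto\varphi(e^x)$ is finite, convex and strictly increasing on $\mathbb R$, and
\[
F(f)=\frac\alpha{1+\alpha}\,\varphi\Big(\int f^{1+\alpha}\Big),\qquad G(g)=\frac1{1+\alpha}\,\varphi\Big(\int g^{1+\alpha}\Big).
\]
\end{itemize}
In particular, on pairs for which $g$ vanishes wherever $f$ does, $D$ is either a Bregman divergence (with the subgradient $U$ in place of $B'$) or an FDPD.
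\end{proposition}

\begin{proof}
The first three steps prove necessity, and the fourth proves sufficiency.

\smallskip
\textit{Step 1: behavior at zero.} By Proposition~\ref{rigid} we may take $U$ strictly increasing on $(0,\infty)$ and $\varphi$ strictly increasing on $I$. For $t>0$ and $0<\lambda\le1$, apply (\ref{cycle}) to the uniform density on $(0,1/t)$ and its translate by $\lambda/t$. This gives
\begin{align}\label{translate}
\varphi(U(t))>\varphi\big((1-\lambda)U(t)+\lambda U(0)\big).
\end{align}
For small $\lambda$ both arguments lie in the open interval $I$, so $U(0)<U(t)$. Hence $U(0+)$ is finite, and we normalize it to be $0$. For each $t$, every $c\in[U(0),0]$ occurs as the argument on the right of (\ref{translate}) for some $\lambda\in(0,1]$. Letting $t\downarrow0$ proves (\ref{boundary}).

If $\varphi$ is affine on $I$, a further normalization gives $\varphi(c)=c$ there; call this case (a). Otherwise $U$ has one of the forms (\ref{boxcox}). Since $U$ is increasing and $U(0+)=0$, a rescaling gives $U(t)=t^\alpha$ on $(0,\infty)$ with $\alpha>0$; call this case (b).

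\smallskip
\textit{Step 2: convexity in case (b).} Let $\psi(x)=\varphi(e^x)$. For $s\in(0,1)$ and $L>0$, let $q_s$ equal $s$ on $(0,1)$ and $(1-s)/L$ on $(1,1+L)$. Then $\ip{q_s}{q_t}\to s^\alpha t$ as $L\to\infty$. Replacing each $q_s(x)$ by $\lambda q_s(\lambda x)$ multiplies all these cross terms by $\lambda^\alpha$. Thus (\ref{cycle}) for the cycle $q_s,q_t,q_s$, written in terms of $\psi$, remains true under a common translation of its four arguments. It therefore holds for $\psi_\eta$, with any such translation. Let $L\to\infty$ and put $d=\frac12\log(s/t)$. We find that, for all real $x$ and $d$,
\[
\psi_\eta\big(x+(1+\alpha)d\big)+\psi_\eta\big(x-(1+\alpha)d\big)\ge
\psi_\eta\big(x+(1-\alpha)d\big)+\psi_\eta\big(x-(1-\alpha)d\big).
\]
The difference of the two sides is $4\alpha\psi_\eta''(x)d^2+o(d^2)$ as $d\to0$. So every $\psi_\eta$ is convex, and hence so is $\psi$.

\smallskip
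\textit{Step 3: the outer terms.} We use an envelope argument. In both cases $\varphi$ is locally Lipschitz on $I$ and differentiable outside a countable set. Fix distinct $f,g\in\mathcal F$, and for $0\le\tau\le1$ put
\[
f_\tau=f+\tau(g-f),\qquad \gamma(\tau)=G(f_\tau),\qquad c(\tau)=C(f_\tau),\qquad h(\tau)=\int U(f_\tau)(g-f).
\]
If $f,g\le M$, then $h$ is bounded and $c(\tau)\le U(M)$. Also $c(\tau)$ is bounded away from zero, because $tU(t)$ is increasing and either $f_\tau\ge f/2$ or $f_\tau\ge g/2$. So $c(\tau)$ stays in a compact subset of $I$. The inequality $D(f_\sigma,f_\tau)\ge D(f_\tau,f_\tau)$ reads
\[
\gamma(\sigma)-\gamma(\tau)\ge\varphi\big(c(\tau)+(\sigma-\tau)h(\tau)\big)-\varphi\big(c(\tau)\big).
\]
Using it for nearby $\sigma,\tau$ in both orders shows that $\gamma$ is Lipschitz. Letting $\sigma\to\tau$ from both sides shows that $\gamma'(\tau)=\varphi'(c(\tau))h(\tau)$ at every $\tau\in(0,1)$ where both derivatives exist.

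In case (a), Fubini's theorem now gives $G(g)-G(f)=\int_0^1h(\tau)\,d\tau=\int B(g)-\int B(f)$. In case (b), $c(\tau)=\int f_\tau^{1+\alpha}$ is Lipschitz and strictly convex, with $c'=(1+\alpha)h$ on $(0,1)$. It takes each value at most twice, so $\varphi'(c(\tau))$ exists for all but countably many $\tau$. The Lipschitz functions $\gamma$ and $(\varphi\circ c)/(1+\alpha)$ thus have the same derivative almost everywhere. In both cases $G$ has the stated form up to an additive constant, which we move into $F$. The identity $D(f,f)=0$ then determines $F$.

\smallskip
\textit{Step 4: sufficiency.} In both cases $D(f,f)=0$. Let $f\ne g$, and consider case (a). If $\ip fg>0$, then $D(g,f)=\int[B(g)-B(f)-U(f)(g-f)]$, which is positive because $U$ is strictly increasing. If $\ip fg\le0$, then (\ref{boundary}) gives $D(g,f)\ge F(f)+G(g)>0$.

In case (b) we follow \cite{R23}. Since $U(0)\le0$, H\"older's inequality gives
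\[
\ip fg\le\int f^\alpha g<C(f)^{\alpha/(1+\alpha)}\,C(g)^{1/(1+\alpha)}=:A.
\]
The second inequality is strict because distinct densities are not proportional. Strict monotonicity and (\ref{boundary}) give $\varphi(\ip fg)<\varphi(A)$. Convexity of $\varphi(e^x)$ gives $\varphi(A)\le F(f)+G(g)$.
\end{proof}

To recover the result of \cite{R21}, take $U=B'$ and $\varphi(c)=\alpha_1\log(c/\alpha_1)$. This $\varphi$ is not affine, so $B$ is a power, and the formulas in (b) give (\ref{indices}). More generally, suppose that $B$ is a standard Bregman function that is not a power, and apply three arbitrary functions to the three integrals in (\ref{breg}). If the result is a divergence, then it is a positive multiple of $D_B$ on all pairs with $\int fg>0$. If instead we keep $\varphi=\log$ and allow any nonnegative $U$ that is continuous at zero, the solutions are $U(t)=a+bt^\alpha$ with $a\ge0$ and $b,\alpha>0$. Up to positive factors, these give the bridge divergences of \cite{KMB}.

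\subsection{Other Dominating Measures}

Now let $\mu$ be a $\sigma$-finite measure on any measurable space. We work with \textit{simple densities}, meaning those that take finitely many values. Let $N$ be the supremum of the numbers of disjoint sets of finite positive measure. We assume $N\ge2$, since otherwise there is at most one density. Put
\[
T=\sup\{1/\mu(E):0<\mu(E)<\infty\}\in(0,\infty].
\]
Every density is at most $T$ almost everywhere, so the values of $B$ or $U$ beyond $T$ are irrelevant.

Given disjoint sets $E_1,\dots,E_n$ of finite positive measures $m_1,\dots,m_n$, we identify the density $\sum t_i1_{E_i}$ with a point of the simplex
\[
\Delta=\Big\{(t_1,\dots,t_n)\in(0,\infty)^n:\sum m_it_i=1\Big\}.
\]
For any finite $n$ with $2\le n\le N$ and any $t\in(0,T)$, the sets can be chosen with $m_1t<1$. To see this, start with any $n$ such sets and a set $E$ with $0<t\mu(E)<1$. If some $E\cap E_i$ has positive measure, use it in place of $E_i$ and relabel. Otherwise use $E\setminus\bigcup E_i$ in place of $E_1$. On $\Delta$ we write $H=\sum m_iB(t_i)$ and $C=\sum m_it_iU(t_i)$, where $U=B'$.

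\begin{proposition}\label{general}
Let $B$ be a standard Bregman function, and consider $\tilde D_B$ on the simple densities.
\begin{itemize}
\item[(i)] Suppose that $\mu$ does not consist of two atoms of equal mass. Then $\tilde D_B$ is a divergence if and only if, for some $K,\alpha>0$, we have $B(t)=Kt^{1+\alpha}$ on $[0,T)$ and (\ref{indices}) holds.
\item[(ii)] Suppose that $\mu$ consists of two atoms of equal mass $1/T$. Then $\tilde D_B$ is a divergence if and only if (\ref{indices}) holds for some $\alpha>0$, the function $R(t)=tB'(t)-(1+\alpha)B(t)$ satisfies $R(T-t)=-R(t)$ on $[0,T]$, and
\[
M(t)=\big[B(t)+B(T-t)\big]^{1/(1+\alpha)}
\]
is strictly convex on $[0,T]$. There is an infinite-dimensional family of such $B$ for which $\tilde D_B$ is not a multiple of any LDPD.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $\tilde D_B$ is a divergence, and take $n=\min(N,3)$. For $f\in\Delta$, the function $g\mapsto\tilde D_B(g,f)$ has a minimum at $f$, so $(\alpha_2/H-\alpha_1/C)\,dH=0$ on $\Delta$. The differential $dH$ vanishes only at the point where all the $t_i$ are equal. By continuity, $C=(1+\alpha)H$ on the closure $\bar\Delta$, where $1+\alpha:=\alpha_1/\alpha_2$. We have $\alpha>0$ because $C>H$. Now $\tilde D_B(f,f)$ equals $(\alpha_0+\alpha_2-\alpha_1)\log H$ plus a constant, and $H$ is not constant. This proves (\ref{indices}). With $R$ as in (ii), the identity $C=(1+\alpha)H$ reads
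\begin{align}\label{sumR}
\sum_{i=1}^n m_iR(t_i)=0\quad\text{on }\bar\Delta.
\end{align}
Note that $R$ is differentiable and $R(0)=0$.

If $n=3$, differentiating (\ref{sumR}) gives $R'(t_1)=R'(t_2)=R'(t_3)$ on $\Delta$. Any two coordinates can be varied independently, so the common value is locally constant, and hence equals a constant $\kappa$. Then $R(t_i)=\kappa t_i$, and (\ref{sumR}) forces $\kappa=0$. Thus $R=0$ on $[0,1/m_1]$, and varying the sets gives $R=0$ on $[0,T)$.

If $n=2$, then $\mu$ consists of two atoms. Suppose that $m_1<m_2$, so that $T=1/m_1$. Let $t_*=1/(m_1+m_2)$ and $\sigma(t)=(1-m_1t)/m_2$. The map $\sigma$ sends $[0,T]$ into itself. By (\ref{sumR}) we have $R(t_*)=0$ and
\[
\sigma(t)-t_*=-\frac{m_1}{m_2}(t-t_*),\qquad R(\sigma(t))=-\frac{m_1}{m_2}R(t).
\]
The quotient $R(t)/(t-t_*)$ is therefore invariant under $\sigma$, whose iterates converge to $t_*$. So the quotient equals $R'(t_*)$ for all $t\ne t_*$, and taking $t=0$ shows that it is zero.

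In both of these cases $tB'(t)=(1+\alpha)B(t)$ on $(0,T)$, so $B(t)=Kt^{1+\alpha}$ there. Conversely, such a $B$ together with (\ref{indices}) gives a positive multiple of the LDPD, which is a divergence by H\"older's inequality. This proves (i).

If $m_1=m_2$ and $n=2$, then (\ref{sumR}) is the stated antisymmetry of $R$. Assume this antisymmetry and (\ref{indices}), and let $f=(s,T-s)$ and $g=(t,T-t)$. Then $H=M^{1+\alpha}/T$ and $C=(1+\alpha)H$, so
\[
\ip fg=C(f)+(t-s)H'(s)=\frac{1+\alpha}{T}\,M(s)^\alpha\big[M(s)+(t-s)M'(s)\big].
\]
Substitution in (\ref{logbreg}) gives
\[
\tilde D_B(g,f)=\alpha_1\log\frac{M(t)}{M(s)+(t-s)M'(s)}.
\]
The denominator is nonnegative, and the expression is positive for all $s\ne t$ exactly when $M$ is strictly convex.

To construct examples, let $r\not\equiv0$ be any smooth function with compact support in $(0,T)$ such that $r(T-t)=-r(t)$ and $r\ge0$ on $(0,T/2)$. Take $\alpha=1$ and
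\[
B(t)=t^2\Big(1+\eps\int_0^t r(y)y^{-3}\,dy\Big).
\]
Then $R=\eps r$. For small $\eps>0$ we have $B''>0$ on $[0,\infty)$ and $M''>0$ on $[0,T]$, since at $\eps=0$ both are bounded away from zero and the perturbations are uniformly $O(\eps)$. So $\tilde D_B$ is a divergence.

At $f=(T,0)$ this divergence equals $\alpha_1\log(M(t)/t)$ plus a constant. A multiple of the LDPD with parameter $\beta>0$ equals $\kappa\log(M_\beta(t)/t)$ there, where $M_\beta(t)=[t^{1+\beta}+(T-t)^{1+\beta}]^{1/(1+\beta)}$. If the two agreed, letting $t\downarrow0$ would give $\kappa=\alpha_1$, so $M$ would be proportional to $M_\beta$. Since $0<M''(0)<\infty$, while $M_\beta''(t)$ is of exact order $t^{\beta-1}$ near zero, this requires $\beta=1$. But near zero $M(t)^2=t^2+(1+\eps A)(T-t)^2$, where $A=\int_0^Tr(y)y^{-3}\,dy>0$. This is not proportional to $M_1(t)^2$.
\end{proof}

Two-point spaces are exceptional in other characterizations of divergences as well; see \cite{Jiao}. Our last result shows that, under mild regularity, the cross term alone forces a power as soon as $N\ge4$. It applies, for instance, to $\varphi=\log$ and counting measure on the integers.

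\begin{proposition}\label{four}
Let $N\ge4$. Suppose that $U$ is continuous and strictly increasing on $[0,\infty)$, and that $\varphi$ is continuously differentiable on $I$ and affine on no open subinterval. If (\ref{form}) is a divergence on the simple densities for some functionals $F,G$, then $U(t)=a+bt^\alpha$ on $[0,T)$ with $b,\alpha>0$. After the normalization $a=0$, $b=1$, the divergence is given by (\ref{fdpd}).
\end{proposition}

\begin{proof}
Let $B$ be a primitive of $U$, and fix $t_1\in(0,T)$. With $n=4$, choose the sets $E_i$ and a point $(t_1,t_2,t_3,t_4)\in\Delta$ such that $t_1\ne t_2$ and $t_3\ne t_4$. For $f,g\in\Delta$, the divergence property gives
\[
\varphi(\ip fg)-\varphi(C(f))\le G(g)-G(f)\le\varphi(C(g))-\varphi(\ip gf).
\]
As $g\to f$, both bounds equal $\varphi'(C(f))\int U(f)(g-f)+o(\|g-f\|)$. So $G$ is continuously differentiable on $\Delta$, with $dG=\varphi'(C)\,dH$.

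Near the chosen point, put
\[
u=m_1B(t_1)+m_2B(t_2),\qquad v=m_3B(t_3)+m_4B(t_4),\qquad w=m_1t_1+m_2t_2.
\]
The maps $(t_1,t_2)\mapsto(u,w)$ and $(t_3,t_4)\mapsto(v,1-w)$ have nonzero Jacobians, since $U(t_1)\ne U(t_2)$ and $U(t_3)\ne U(t_4)$. Thus $(u,v,w)$ are local $C^1$ coordinates on $\Delta$, and we restrict them to a small box.

There $H=u+v$, and the level sets of $H$ are convex. The relation $dG=\varphi'(C)\,dH$ shows that $G$ is a function of $u+v$, and hence so is $\varphi'(C)=\partial G/\partial u$. The image under $C$ of a level set is then an interval on which $\varphi'$ is constant, so it is a single point. Therefore $C=\Gamma(u+v)$ for a continuous function $\Gamma$. For fixed $w$, $C$ is also the sum of a function of $u$ and a function of $v$. Its mixed differences in $u,v$ vanish, so $\Gamma$ is affine, with slope $\rho$, say.

Put $R(t)=tU(t)-\rho B(t)$. We have shown that $\sum m_iR(t_i)$ is constant near the chosen point. Transfer a mass $m_1x$ from $E_2$ to $E_1$ and a mass $m_1y$ from $E_3$ to $E_1$. Taking the mixed difference gives
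\[
R(t_1+x+y)-R(t_1+x)-R(t_1+y)+R(t_1)=0
\]
for all small $x,y$ of either sign. Being continuous, $R$ is affine near $t_1$. So (\ref{ode}) holds near $t_1$, and $U$ has one of the forms (\ref{boxcox}) there.

As $t_1$ was arbitrary, $U$ is real analytic on $(0,T)$, and a single formula (\ref{boxcox}) holds throughout. Monotonicity and continuity at zero leave only $a+bt^\alpha$ with $b,\alpha>0$. Finally, Step 3 in the proof of Proposition~\ref{main} uses no property of Lebesgue measure and applies to any continuously differentiable $\varphi$. It yields (\ref{fdpd}).
\end{proof}

\section{Conclusions}\label{sec3}

Proposition~\ref{main} describes all estimation criteria of the form $F(f)-\varphi\big(n^{-1}\sum_iU(f(X_i))\big)$ whose population version has a unique finite minimum at the true density, for every bounded Lebesgue density. If $\varphi$ is nonlinear and $U$ is not a power up to an affine change, then no correction term $F$ achieves this. The restriction found in \cite{R21} therefore depends neither on the logarithm nor on the form of the outer terms. In its original form it holds for every $\sigma$-finite measure with more than one density, except for two atoms of equal mass. With arbitrary outer terms and a general measure, we have proved it under the regularity assumptions of Proposition~\ref{four} when $N\ge4$. We have not determined whether that proposition remains true for $N=3$.

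\end{document}
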